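# A short correctness proof for recursive speed optimization over a path with convex arc costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang, and Nip optimize speeds over a path by dropping the time windows, fixing the service time at a node whose window is most violated, and recursing on both sides of that node. We give a short proof of their theorem that this method returns an optimal schedule. As in their paper, the instance is feasible, the first and last service times are fixed, each arc has its own convex cost that is minimized within the speed limits, and the relaxations are solved exactly. The proof takes any feasible schedule and truncates its deviation from the relaxed optimum at the size of the largest violation. This preserves feasibility, does not raise the cost, and produces the service time chosen by the algorithm. No derivatives or multipliers are used, and early and late violations are handled together.

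**Keywords.** speed optimization; time windows; divide and conquer; convex resource allocation

## 1 Introduction

A ship on a fixed route can save fuel by slowing down, but it must still serve each port within a time window. The best compromise depends on the whole route, since time saved on one leg can be spent on another and the legs may have different fuel curves.

He, Zhang, and Nip [6] solve this problem recursively, and their main theorem [6, Theorem 1] states that the recursion is correct. The difficulty lies in one question:

> *Why may a node with the largest time-window violation be fixed at the violated end of its window?*

Their answer is a proof by contradiction. It locates a tight node on each side of the chosen node and selects two arcs on which the relaxed and constrained optima differ in opposite directions. It then compares marginal costs on these arcs through two systems of KKT conditions, propagating multipliers along the path.

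We answer the question with a direct construction. If the relaxed optimum misses no window by more than $\delta$, then any feasible schedule can be brought within $\delta$ of it at no extra cost. At a node whose window is missed by exactly $\delta$, only one service time is then possible. Our contributions are as follows.

- We prove [6, Theorem 1], under the assumptions of that paper, from one explicit formula and the definition of convexity. The argument needs no optimality conditions, no selection of auxiliary nodes or arcs, and no separate treatment of earliness and tardiness.
- We allow any optimal solution of each relaxation to be used. When the relaxation has several, we show that the intermediate statement [6, Proposition 3] must be read with "some optimal solution" in place of "any optimal solution". The theorem is unaffected.

Section 2 discusses earlier work and the origin of the inequality we use. Section 3 sets up the problem, and Section 4 contains the algorithm and the proof. Two examples follow in Section 5, and Section 6 concludes.

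## 2 Literature Review

Fagerholt, Laporte, and Norstad [4] introduced speed optimization on a fixed route with time windows. For a cost function shared by all arcs, Norstad, Fagerholt, and Laporte [10] proposed the recursive method, and Hvattum et al. [7] proved it correct. The extension to different costs on different arcs is due to [6], which follows Kramer et al. [8] in eliminating the speed variables.

The problem is a case of separable convex resource allocation with nested lower and upper bounds. In that setting, van der Klauw, Gerards, and Hurink [13] split at a most violated bound for continuous variables, and Wu, Nip, and He [15] do so for integer variables and general convex costs. See [12, Section 4.3] for an overview. Thus the validity of the rule beyond smooth costs is already known, and we claim novelty only for the proof. Our detailed comparison is with the proof in [6], as we have not checked the proofs in [7, 13, 15] line by line. Different algorithms for the same class include the monotonic decomposition of Vidal, Gribel, and Jaillet [14] and the value-function method of Girard [5].

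The truncation inequality (4) below is not new. It is the contraction property of nonlinear Dirichlet forms, which goes back to Bénilan and Crandall [1] and Cipriani and Grillo [3]. The form we use appears in [2, Theorem 1.3] and [11, Theorem 1], and [11] notes that it is well known for convex energies on graphs. Its one-sided counterpart is the translation submodularity of $L^\natural$-convex functions [9]. Our observation is that truncating at the largest violation proves the splitting rule at once. We prove the inequality where it is needed, so no cited result enters the argument.

## 3 Problem description

The path has nodes $1,\dots,n+1$, and service at node $i$ must start at a time $t_i\in[a_i,b_i]$. Arc $(i,i+1)$ has length $d_i>0$ and speed limits $0\le l_i\le u_i$, with $u_i>0$. Traversing it at speed $v$ costs $d_ic_i(v)$, and waiting is free. As in [6], we assume that $c_i:[0,\infty)\to\mathbb R$ is convex and is minimized at a speed $v_i^*\in[l_i,u_i]$. Strict convexity and differentiability are also assumed in [6], but we do not need them.

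Write $\Delta_i t=t_{i+1}-t_i$. A time allowance $x$ suffices for arc $(i,i+1)$ exactly when $x\ge d_i/u_i$. Since $c_i$ is nondecreasing on $[v_i^*,\infty)$, a cheapest admissible speed is then $\max\{v_i^*,d_i/x\}$, and the cost of the arc is

$$
f_i(x)=d_i\,c_i\big(\max\{v_i^*,\,d_i/x\}\big).
$$

This is the function written $d_ih_i(d_i/x)$ in [6]. It is convex on $(0,\infty)$, because the inner maximum is convex in $x$ and $c_i$ is convex and nondecreasing on its range. In particular, $f_i$ is continuous there.

For $1\le s<e\le n+1$, the problem SOP$(s,e)$ over schedules $t=(t_s,\dots,t_e)$ is

$$
\min\ F(t)=\sum_{i=s}^{e-1}f_i(\Delta_i t) \tag{1a}
$$

$$
\text{s.t.}\quad t_s=a_s,\quad t_e=a_e,\quad \Delta_i t\ge d_i/u_i\quad (s\le i<e), \tag{1b}
$$

$$
a_i\le t_i\le b_i\quad (s<i<e). \tag{1c}
$$

The full route, with its first and last service times fixed, is SOP$(1,n+1)$. The relaxation SOPR$(s,e)$ omits (1c). Both feasible sets are compact, so each problem has an optimal solution whenever it is feasible.

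## 4 The algorithm and its correctness

The following is the algorithm of [6]. As in their Theorem 1, the relaxation in Step 2 is taken to be solved exactly, and the method used to solve it plays no role.

**Algorithm 1.** The recursive procedure SOP$(s,e)$.

1. If $e-s=1$, return $(a_s,a_e)$.
2. Compute an optimal solution $\bar t$ of SOPR$(s,e)$.
3. If $\bar t$ satisfies (1c), return $\bar t$.
4. Otherwise, choose a node $K$ attaining the largest violation
$$\delta=\max_{s<i<e}\ \max\{a_i-\bar t_i,\ \bar t_i-b_i\}>0.$$
5. Let $\tau=\max\{a_K,\min\{\bar t_K,b_K\}\}$, the point of $[a_K,b_K]$ nearest to $\bar t_K$. Set $a_K$ and $b_K$ to $\tau$.
6. Call SOP$(s,K)$ and SOP$(K,e)$, and return their outputs joined at node $K$.

**Theorem 1.** *Under the assumptions of Section 3, let $1\le s<e\le n+1$ and suppose that SOP$(s,e)$ is feasible. Then Algorithm 1 returns an optimal solution of SOP$(s,e)$, however ties are broken in Steps 2 and 4. Every subproblem it encounters is feasible.*

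Feasibility is a standing assumption in [6], and without it there is no solution to return. The theorem rests on the next proposition, in which the windows are those in force before Step 5.

**Proposition 1.** *Let $\bar t$ be an optimal solution of SOPR$(s,e)$ that violates (1c), and let $\delta$, $K$, and $\tau$ be as in Algorithm 1. For every feasible solution $t$ of SOP$(s,e)$, there is a feasible solution $t'$ with $t'_K=\tau$ and $F(t')\le F(t)$.*

*Proof.* Truncate $t-\bar t$ to $[-\delta,\delta]$, and define two schedules:

$$
w_i=\max\{-\delta,\ \min\{t_i-\bar t_i,\ \delta\}\},\qquad t'=\bar t+w,\qquad t''=t-w. \tag{2}
$$

*Cost.* Truncation is nondecreasing and 1-Lipschitz, so $\Delta_i w=\theta_i(\Delta_i t-\Delta_i\bar t)$ for some $\theta_i\in[0,1]$. Hence

$$
\Delta_i t'=\theta_i\,\Delta_i t+(1-\theta_i)\,\Delta_i\bar t,\qquad
\Delta_i t''=(1-\theta_i)\,\Delta_i t+\theta_i\,\Delta_i\bar t. \tag{3}
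$$

By (3) and $w_s=w_e=0$, both $t'$ and $t''$ satisfy (1b). Applying the convexity of $f_i$ to both equations in (3) and summing over the arcs gives

$$
F(t')+F(t'')\le F(t)+F(\bar t). \tag{4}
$$

Since $\bar t$ is optimal subject to (1b), we have $F(t'')\ge F(\bar t)$. Therefore $F(t')\le F(t)$.

*Windows.* For $s<i<e$, the feasibility of $t$, the definition of $\delta$, and (2) give

$$
a_i\le\min\{t_i,\ \bar t_i+\delta\}\le t'_i\le\max\{t_i,\ \bar t_i-\delta\}\le b_i .
$$

Thus $t'$ satisfies (1c). Finally, $|t'_K-\bar t_K|\le\delta$, and $\tau$ is the only point of $[a_K,b_K]$ within distance $\delta$ of $\bar t_K$. So $t'_K=\tau$. ∎

*Proof of Theorem 1.* We use induction on $e-s$, over all feasible instances. If $e-s=1$, then $(a_s,a_e)$ is the only feasible schedule. If $e-s>1$, the relaxation is feasible, so $\bar t$ exists. It is optimal for SOP$(s,e)$ if it satisfies (1c).

Otherwise, Proposition 1 shows that restricting the window of $K$ to $\{\tau\}$ keeps the problem feasible and leaves its optimal value unchanged. With $t_K$ fixed, the objective and the constraints separate into those of SOP$(s,K)$ and SOP$(K,e)$. Both problems are therefore feasible, and both are shorter. Each call changes windows only at its own interior nodes, so the two calls do not interfere. By induction they meet only feasible subproblems and return optimal solutions, which join to an optimal solution of SOP$(s,e)$. ∎

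**Remark.** The proof of Proposition 1 uses only that each $\Delta_i t$ is confined to an interval on which $f_i$ is convex. It therefore also permits upper bounds on the $\Delta_i t$. If the windows have integer endpoints and both problems are restricted to integer schedules, then $\delta$, $w$, $t'$, and $t''$ are integral, and the proof applies unchanged. So the same argument justifies the splitting rule for continuous and for integer resource allocation with nested bounds.

## 5 Two examples

### 5.1 The construction on four arcs

Take $d_i=1$, speed limits $[0,2]$, and $c_i(v)=\gamma_iv^2$ with $\gamma=(1,1,8,8)$. Then $f_i(x)=\gamma_i/x^2$. Fix $t_1=0$ and $t_5=12$, and give nodes 2, 3, and 4 the windows $[1,4]$, $[0,3]$, and $[8.5,11]$.

The relaxed optimum $\bar t$ in Table 1 is late by $1$ at node 3 and early by $0.5$ at node 4. Thus $\delta=1$, $K=3$, and $\tau=3$. The table applies (2) to a feasible schedule $t$.

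| Schedule | Service times | Times between nodes | Cost |
|---|---|---|---|
| $\bar t$ | $(0,2,4,8,12)$ | $(2,2,4,4)$ | 1.50 |
| $t$ | $(0,1,2,11,12)$ | $(1,1,9,1)$ | 10.10 |
| $t'$ | $(0,1,3,9,12)$ | $(1,2,6,3)$ | 2.36 |
| $t''$ | $(0,2,3,10,12)$ | $(2,1,7,2)$ | 3.41 |

Table 1: The four schedules in the proof of Proposition 1.

On each arc, $t'$ and $t''$ use the same total time as $t$ and $\bar t$ and share it at least as evenly. This is the content of (3) and the reason for (4).

### 5.2 A relaxation with several optimal solutions

Proposition 3 of [6] asserts that every optimal solution has $t_K=\tau$. This can fail when there is time to spare.

Take two arcs of length 1 with $c_i(v)=(v-1)^2$ and speed limits $[1/2,2]$, so that $f_i(x)=0$ for $x\ge1$. Fix $t_1=0$ and $t_3=5$, and let $[a_2,b_2]=[2,3]$. The schedule $\bar t=(0,1,5)$ is optimal for the relaxation, and it is the one produced by the subroutine in [6, Section 5]. It gives $K=2$ and $\tau=2$. Yet every $t_2\in[2,3]$ has cost zero and is optimal. Algorithm 1 remains correct, because it needs only one optimal solution with $t_K=\tau$.

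The stronger assertion does hold when $\bar t$ is the unique optimum of the relaxation. Indeed, if $t$ is optimal for SOP$(s,e)$, then $F(t')\ge F(t)$, so (4) gives $F(t'')\le F(\bar t)$. Uniqueness forces $t''=\bar t$. Then $t=t'$ by (2), and $t_K=\tau$.

## 6 Conclusion

For feasible instances with convex arc costs, the correctness of the algorithm of He, Zhang, and Nip follows from a single truncation. The argument also explains why the largest violation is the right one to fix: its size bounds how far the service times need to move from the relaxed optimum, and a node attaining it must move by exactly that amount.
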